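# A Short Proof of the Regret Bound for the Optimality Cover Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modaresi, Sauré and Vielma proposed a policy for combinatorial bandits that explores only the solutions chosen by an *Optimality Cover Problem* (OCP). Their main theorem says that the exploration set converges, and that the regret is at most the expected cost of the limiting cover times $(\ln N)^{1+\varepsilon}$, plus a constant. We prove it using one tail bound and one pigeonhole argument, with the same policy, leading constant and error term. The original proof relies on conditions that its statement omits, and small examples show that the statement is false if they are all dropped. Our proof works under those conditions, and in further cases.

## 1 Introduction

**Motivation.** An agent who repeatedly solves a combinatorial problem with unknown mean costs need not learn every cost. It is enough to learn a set of costs that certifies the optimal solution. Modaresi, Sauré and Vielma (2014), henceforth MSV, built a policy on this observation. Its analysis is delicate because the estimates decide which elements are sampled, and neglected elements may keep wrong estimates forever.

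**Main objectives and assumptions.** Our aim is a simple proof of the guarantee for this policy, Theorem 4.3 of MSV. We keep their model, algorithm and definitions. Their theorem is printed without hypotheses beyond the model. Its proof, however, assumes that two gaps are positive, and uses two properties of OCP that do not always hold. We make all four conditions explicit.

**Main contributions.**

i) **We give a sample-path proof.** Let $K$ be a sample size beyond which all sample means are accurate. From cycle $K$ on, each cycle either brings a new element up to $K$ observations or uses a cover that is never replaced. The policy therefore settles by cycle $K+|A|$, where $A$ is the ground set. The only probabilistic input is that $K$ has an exponential tail.

ii) **We cover more instances.** The conditions on ties used by MSV can be replaced by one that holds for almost every mean vector.

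iii) **We show that hypotheses are needed.** With ties, the exploration set can oscillate forever. Even without ties, the set said to contain its limit can be empty. A small change of definition removes the second problem.

**The remainder of the paper.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the theorem and gives the examples, and Section 5 gives extensions. Appendix A contains the entire proof of the theorem. Appendix B proves two complementary results.

## 2 Literature Review

**The original analysis.** MSV (Appendix B) start from a concentration estimate and two perturbation lemmas involving four gap constants. Three propositions then bound, cycle by cycle, the probabilities that the cover is wrong, that it acquires a new element, and that exploitation fails. Exploration and exploitation regret are summed separately, and convergence requires a further Borel–Cantelli argument.

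We keep their idea of examining $|A|+1$ consecutive cycles (their Proposition B.3), but use it once on each sample path. This removes the three propositions, the separate regret estimates and the separate convergence argument. A continuity argument replaces the gap constants. We know of no other proof of the theorem. All numbering and comments refer to the 2014 manuscript; we have not compared it with the full text of the revised journal version (Modaresi et al. 2020).

**Structured bandits.** Graves and Lai (1997) extended the lower bound of Lai and Robbins (1985) to structured problems, and Combes et al. (2015) specialized it to combinatorial ones. Combes et al. (2017) and Cuvelier et al. (2021) attain such bounds by solving estimated lower bound problems. Nguyen and Dam (2026) keep a certificate for a matroid problem until a test rejects it. These results concern other policies and do not give the theorem studied here.

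**Sample-path arguments.** Our tools are known. The time after which sample means stay accurate is used, for example, by Garivier et al. (2016, proof of Theorem 7). Cowan and Katehakis (2015) prove almost sure regret bounds for forced exploration. Counting how often an item can become "known" is familiar from Kearns and Singh (2002) and Brafman and Tennenholtz (2002).

## 3 Problem Formulation

**Model primitives.** Let $\mathcal S$ be a family of subsets, called solutions, whose union is the finite set $A$. In period $n$ the agent implements $S_n\in\mathcal S$, then pays and observes the costs $b_{a,n}$ for $a\in S_n$. The costs are independent, identically distributed in $n$, and absolutely continuous, with known bounds $l_a\le b_{a,n}\le u_a$. The $l_a$ are finite. We allow $u_a=\infty$ if $b_{a,n}$ has a finite moment generating function near zero. Let $\mu$ be the vector of means.

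For $B=(b_a)_{a\in A}$ write
$$B(S)=\sum_{a\in S}b_a,\qquad z^*(B)=\min_{S\in\mathcal S}B(S),\qquad \Delta^B_S=B(S)-z^*(B),$$
and let $\mathcal S^*(B)$ be the set of minimizers. A *cost vector* is a $B\in\prod_a(l_a,u_a]$ with $z^*(B)<\infty$.

Let $T_n(a)$ count the observations of $a$ before period $n$, and let $\bar B_n=(\bar b_{a,n})$ be the vector of their averages. Until $a$ is observed, $\bar b_{a,n}$ is any fixed number in $(l_a,u_a)$. Then $\mu$ and, almost surely, every $\bar B_n$ are cost vectors.

**Regret.** The regret over $N$ periods is $R(N)=\mathbb E\sum_{n\le N}\Delta^\mu_{S_n}$. Put $\Delta_{\max}=\max_S\Delta^\mu_S$.

## 4 The Optimality Cover Problem

### 4.1 Covers and the adaptive policy

The notions in this subsection are due to MSV. Let $B_C$ equal $B$ on $C$ and $l$ elsewhere. Let $B^U$ equal $B$ on $U$ and $u$ elsewhere. A set $C\subseteq A$ is *sufficient* for $B$ if $z^*(B_C)\ge z^*(B)$. It is *critical* if, in addition, no proper subset is sufficient.

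Consider pairs $P=(C,\mathcal E)$ with $C\subseteq A$ and $\mathcal E\subseteq\mathcal S$, and call $U=\bigcup_{S\in\mathcal E}S$ the *support* of $P$. The pair is *feasible* for $B$ if $C$ is sufficient for $B$ and $C\subseteq U$. It is *minimal* if, in addition, $C$ is critical and no proper subfamily of $\mathcal E$ covers $C$.

The problem $OCP(B)$ is to minimize the cost $\sum_{S\in\mathcal E}\Delta^B_S$ over feasible pairs. Let $z^*_{OCP}(B)$ be its value and $\Gamma^*(B)$ its set of minimal optimal pairs. The *feedback-consistent* pairs are
$$\Gamma(B)=\{P\text{ feasible for }B:\ P\in\Gamma^*(B^U),\text{ where $U$ is the support of }P\}.$$

Fix $\varepsilon>0$. Cycle $i$ consists of periods $n_i,\dots,n_{i+1}-1$, where
$$n_1=1,\qquad n_i=\max\{\lfloor e^{i^{1/(1+\varepsilon)}}\rfloor,\ n_{i-1}+1\}.$$

**Algorithm 1 (the OCP-based policy).** Let $P_0$ consist of $A$ and a minimal cover of $A$. In cycle $i\ge1$:

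1. Choose $S_i^*\in\mathcal S^*(\bar B_{n_i})$.
2. If $P_{i-1}\in\Gamma(\bar B_{n_i})$, set $P_i=P_{i-1}$. Otherwise choose $P_i\in\Gamma^*(\bar B_{n_i})$. Write $P_i=(C_i,\mathcal E_i)$, with support $U_i$.
3. In each period $n$, if some $a\in U_i$ has $T_n(a)<i$, *explore* by implementing a member of $\mathcal E_i$ containing such an $a$. Otherwise *exploit* by implementing $S_i^*$.

The choices may follow any non-anticipating rule.

### 4.2 The performance guarantee

The first assumption says that a newly chosen pair passes the test in step 2.

**Assumption 4.1.** For some $\delta>0$, $P\in\Gamma^*(B)$ implies $P\in\Gamma(B)$ whenever $|b_a-\mu_a|<\delta$ on the support of $P$.

MSV use this implication, with no restriction on $B$, in Step 1 of the proof of their Proposition B.3.

The second assumption concerns ties. Consider the following equations in $B\in\mathbb R^A$:
$$(B^U)_C(S)=B(S'),\qquad \sum_{S\in\mathcal E}\big(B^U(S)-B(S')\big)=\sum_{S\in\mathcal E'}\big(B^U(S)-B(S')\big),\tag{1}$$
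where $C,U\subseteq A$, $S,S'\in\mathcal S$ and $\mathcal E,\mathcal E'\subseteq\mathcal S$. Call $\mu$ *generic* if each of these equations that holds at $\mu$ holds for all $B$. Every side is affine or identically $+\infty$, so the non-generic means lie in finitely many hyperplanes.

**Assumption 4.2.** Either $\mu$ is generic, or the following three conditions hold.

- **(a)** If $C$ is critical for $\mu$ and $S\notin\mathcal S^*(\mu)$, then $\mu_C(S)>z^*(\mu)$.
- **(b)** If $(C,\mathcal E)\in\Gamma(\mu)$ has support $U$, then every optimal pair $(C',\mathcal E')$ of $OCP(\mu^U)$ has $\mathcal E'\supseteq\mathcal E$.
- **(c)** If $U$ is the support of a pair feasible for $\mu$, then some optimal pair of $OCP(\mu^U)$ is feasible for $\mu$.

The original proof uses all three. In the proof of Lemma B.1 of MSV, (a) is the restriction $\tilde\Delta_{\mathcal C}>0$. Condition (b) follows from the assumption $\hat\Delta_{\mathcal C}>0$ made there, that the best cover strictly beats the second best. Condition (c) is asserted in the proof of their Lemma B.2.

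Genericity is an added alternative. Unlike (b), it allows the ties that come from exchanging the tails of two crossing paths in a cover.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, almost surely $P_i$ is eventually equal to a pair $P_\infty=(C_\infty,\mathcal E_\infty)\in\Gamma(\mu)$. Let $U_\infty$ be its support, let $\bar B_\infty=\mu^{U_\infty}$, and let $G=\max\{|\mathcal E|:(C,\mathcal E)\in\Gamma(\mu)\}$. Then*
$$R(N)\le\mathbb E\big[z^*_{OCP}(\bar B_\infty)\big](\ln N)^{1+\varepsilon}+O(1)\le\Delta_{\max}\,G\,(\ln N)^{1+\varepsilon}+O(1).$$

Dividing by $(\ln N)^{1+\varepsilon}$ gives the inequalities as MSV display them.

### 4.3 The role of the assumptions

Two of the conditions are automatic when the upper bounds are loose, as they are in Examples 3.5, 4.5 and 4.7 of MSV.

**Proposition 4.4.** *Assumptions 4.1 and 4.2(c) hold if all $u_a$ exceed a threshold depending on $\mathcal S$, $l$ and $\mu$. In particular, they hold if all $u_a=\infty$.*

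In general, none of Assumptions 4.1, 4.2(b) and 4.2(a) can simply be deleted, as the next three examples show in turn.

**Example 4.5 (No feedback-consistent pair).** Let $A=\{e,f,g,h\}$, with all $l_a=1$, $u=(7,7,4,7)$ and $\mu=(5,6,2,6)$. The solutions are $\{e\}$, $\{e,f\}$, $\{e,g\}$ and $\{f,g,h\}$, with gaps $0,6,2,9$. The critical sets are $\{e,f\}$ and $\{e,h\}$.

The pair $P=(\{e,f\},\{\{e,f\}\})$ is feasible and costs $6$. Every other minimal feasible pair uses $\{f,g,h\}$. It therefore has support $A$ and costs at least $9$, so it is not in $\Gamma(\mu)$.

For $P$ itself, $\mu^U=(5,6,4,7)$. Under this vector $\{e,g\}$ becomes sufficient, and covering it costs only $4$. Hence $\Gamma(\mu)=\emptyset$ and the theorem's conclusion is impossible. The same holds for all means near $\mu$, including generic ones.

**Example 4.6 (Tied covers).** Let $\mathcal S$ consist of the two-element subsets of $\{1,2,3\}$, with costs uniform on the known ranges $[0,2]$, $[0,2]$ and $[0,4]$. For every cost vector, only $A$ is sufficient. Thus $\Gamma=\Gamma^*$, and Assumptions 4.1, 4.2(a) and 4.2(c) hold.

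A minimal cover consists of two solutions. It costs $B(A)+b_a-2z^*(B)$, where $a$ is their common element. So the common element in $\mathcal E_i$ always has the smallest estimate.

All elements are sampled infinitely often, so eventually $S_i^*=\{1,2\}$. The first $i$ cycles contain at most $3i=o(\sqrt{n_i})$ exploration periods. Therefore, almost surely,
$$\sqrt{n_i}\,(\bar b_{1,n_i}-\bar b_{2,n_i})=n_i^{-1/2}\sum_{m<n_i}(b_{1,m}-b_{2,m})+o(1).$$
By the central limit theorem and Kolmogorov's zero-one law, the right side has upper limit $+\infty$ and lower limit $-\infty$ almost surely. Hence $P_i$ does not converge.

**Example 4.7 (A tight certificate).** Let $\mathcal S=\{\{1\},\{2\}\}$, with costs uniform on the known ranges $[0,2]$ and $[1,3]$. Each cost vector has exactly one minimal feasible pair, whose support is $\{1\}$ if $b_1\le1$ and $\{1,2\}$ otherwise. Assumptions 4.1, 4.2(b) and 4.2(c) hold.

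By the strong law, $\{2\}$ is exploited only finitely often. The argument of Example 4.6 then shows that $\bar b_{1,n_i}-1$ changes sign infinitely often. Again $P_i$ does not converge.

## 5 Final Remarks and Extensions

**Logarithmic regret.** Suppose instead that $n_i=\max\{\lfloor e^{i/H}\rfloor,n_{i-1}+1\}$, where $H>1/\kappa$ and $\kappa$ is the exponent in Step 1 of the proof. Then (A-2) still holds, and the same proof gives $R(N)\le H\,\mathbb E[z^*_{OCP}(\bar B_\infty)]\ln N+O(1)$. MSV also obtain a bound of this form.

**Removing Assumption 4.1.** Informally, MSV describe a feedback-consistent pair as one that is optimal for some cost vector matching its feedback. Example 4.5 shows that testing only $B^U$ does not capture this. Let $\Gamma^\circ(B)$ consist of the pairs $P$ that lie in $\Gamma^*(B')$ for some finite cost vector $B'$ agreeing with $B$ on the support of $P$.

**Corollary 5.1.** *Replace $\Gamma$ by $\Gamma^\circ$ in Algorithm 1 and Theorem 4.3, and let $\bar B_\infty$ be a vector witnessing $P_\infty\in\Gamma^\circ(\mu)$. Then the conclusions hold for every $\mathcal S$, $l$ and $u$ and Lebesgue-almost every $\mu$, with no further assumption.*

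We make no claim about the computational cost of testing membership in $\Gamma^\circ$.

## A Proof of the Main Result

### A.1 Auxiliary results

**Lemma A.1.** *Let $C$ be sufficient for a cost vector $B$. Then every $S\in\mathcal S^*(B)$ lies in $C$. If $B'\in\prod_a(l_a,u_a]$ agrees with $B$ on $C$, then $C$ is sufficient for $B'$, $z^*(B')=z^*(B)$, and $\mathcal S^*(B)\subseteq\mathcal S^*(B')$.*

*Proof.* For $S\in\mathcal S^*(B)$, sufficiency gives $B(S)\le B_C(S)$. Since $b_a>l_a$, this forces $S\subseteq C$. Hence
$$z^*(B')\le B'(S)=z^*(B)\le z^*(B_C)=z^*(B'_C)\le z^*(B'),$$
and equality holds throughout. □

Consequently, for a pair with support $U$, feasibility, minimality and membership in $\Gamma(B)$ depend only on the coordinates of $B$ in $U$. If the pair is feasible, then $z^*(B^U)=z^*(B)$.

**Lemma A.2.** *Under Assumption 4.2, $\Gamma(B)=\Gamma(\mu)$ for all $B$ near $\mu$.*

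*Proof.* Only finitely many inequalities are involved, so we may take $B$ close enough that those strict at $\mu$ stay strict.

*Suppose $\mu$ is generic.* Then the two sides of each equation in (1) compare at $B$ as they do at $\mu$. Comparisons of the first kind determine $\mathcal S^*(B)$ and the sufficient sets for $B$. When $U$ is the support of a feasible pair, they also determine the sufficient sets for $B^U$. Comparisons of the second kind, with $S'\in\mathcal S^*(B)$, then rank the costs in $OCP(B^U)$. These data determine $\Gamma(B)$.

*Suppose (a)–(c) hold.* Insufficiency is a strict inequality, so it persists. A set $C$ sufficient for $\mu$ also stays sufficient: (a) handles each $S\notin\mathcal S^*(\mu)$, and each $S\in\mathcal S^*(\mu)$ lies in $C$, so $B_C(S)=B(S)\ge z^*(B)$. Thus $B$ and $\mu$ have the same feasible pairs and the same minimal ones. Fix a minimal pair $P=(C,\mathcal E)$ with support $U$. It remains to compare its optimality for $\mu^U$ and for $B^U$.

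If $P$ is not optimal for $\mu^U$, then (c) gives a strictly cheaper pair that is feasible for $\mu$. That pair is feasible for $B$, and hence for $B^U$, because $B^U\ge B$ and $z^*(B^U)=z^*(B)$. It is still strictly cheaper at $B^U$.

If $P$ is optimal for $\mu^U$, take any $(C',\mathcal E')$ feasible for $B^U$. It is feasible for $\mu^U$, since insufficiency persists. By (b), either $\mathcal E'\supseteq\mathcal E$ or it costs strictly more than $P$ at $\mu^U$. In neither case is it cheaper at $B^U$. □

### A.2 Proof of Theorem 4.3

Shrink the $\delta$ of Assumption 4.1 so that $\|B-\mu\|_\infty<\delta$ implies both $\Gamma(B)=\Gamma(\mu)$ and $\mathcal S^*(B)\subseteq\mathcal S^*(\mu)$. Say that $B$ is *accurate on $U$* if $|b_a-\mu_a|<\delta$ for all $a\in U$. If $B$ is accurate on the support of $P$, then
$$P\in\Gamma(B)\iff P\in\Gamma(\mu),\qquad\text{and in that case }\ \mathcal S^*(B)\subseteq\mathcal S^*(\mu).\tag{A-1}$$
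To see this, replace the coordinates of $B$ outside the support by those of $\mu$ and apply Lemma A.1.

The increments of $\lfloor e^{i^{1/(1+\varepsilon)}}\rfloor$ grow faster than any power of $i$, so $n_i$ eventually equals this sequence. Fix $i_0$ such that $n_{i+1}-n_i\ge|A|\,i$ for all $i\ge i_0$.

**Step 1 (One tail bound).** Draw in advance an independent i.i.d. sequence of costs for each element, and reveal its $k$-th term when the element is selected for the $k$-th time. This leaves the law of the observations unchanged. Let $m_{a,k}$ be the average of the first $k$ terms for $a$.

Chernoff's (1952) bound, for i.i.d. variables with a finite moment generating function near zero, gives a $\kappa>0$ such that $\mathbb P(|m_{a,k}-\mu_a|\ge\delta)\le2e^{-\kappa k}$ for all $a$ and $k$. Define
$$K=\min\{j\ge i_0:\ |m_{a,k}-\mu_a|<\delta\ \text{ for all }a\in A\text{ and }k\ge j\}.$$
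A union bound gives $\mathbb P(K>j)\le2|A|e^{-\kappa j}/(1-e^{-\kappa})$ for $j\ge i_0$. So $K$ is finite almost surely and, since $\ln n_j=o(j)$,
$$\mathbb E\big[n_{K+|A|+1}\big]<\infty.\tag{A-2}$$
We now fix a sample path with $K<\infty$.

**Step 2 (The cover settles).** Each exploration period in cycle $i$ lowers $\sum_a(i-T_n(a))^+$, which is at most $|A|\,i$. So every cycle $i\ge i_0$ is long enough to finish exploring:
$$T_{n_{i+1}}(a)\ge i\quad\text{for all }a\in U_i.\tag{A-3}$$

Call an element *known* once it has $K$ observations. If a cycle $i\ge K$ starts with an unknown element in $U_i$, then (A-3) makes that element known. This can happen at most $|A|$ times. Hence some cycle $\tau\in\{K,\dots,K+|A|\}$ starts with all of $U_\tau$ known. By the definition of $K$, $\bar B_n$ is accurate on $U_\tau$ for every $n\ge n_\tau$.

We have $P_\tau\in\Gamma(\bar B_{n_\tau})$: by the algorithm's test if the pair was kept, and by Assumption 4.1 if it was newly chosen. By (A-1), $P_\tau\in\Gamma(\mu)$. By (A-1) again, for every $i\ge\tau$ we have $P_\tau\in\Gamma(\bar B_{n_i})$ and $S_i^*\in\mathcal S^*(\mu)$. So $P_\infty:=P_\tau$ is never replaced, and exploitation incurs no regret from cycle $\tau$ on.

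**Step 3 (Regret).** By (A-3), each cycle $i>\tau$ starts with at least $i-1$ observations of every element of $U_\infty$. Each $S\in\mathcal E_\infty$ is therefore explored at most once in that cycle. The regret of the cycle is thus at most
$$Z:=\sum_{S\in\mathcal E_\infty}\Delta^\mu_S=z^*_{OCP}(\bar B_\infty)\le\Delta_{\max}G.$$
The equality holds because $P_\infty\in\Gamma^*(\mu^{U_\infty})$ and $z^*(\mu^{U_\infty})=z^*(\mu)$.

A cycle $i>\tau$ that starts by period $N$ has $i\le(\ln(N+1))^{1+\varepsilon}$. The first $\tau$ cycles contain fewer than $n_{K+|A|+1}$ periods. Hence, for all $N$,
$$\sum_{n\le N}\Delta^\mu_{S_n}\le\Delta_{\max}\,n_{K+|A|+1}+Z\,(\ln(N+1))^{1+\varepsilon}.$$
Take expectations, and use (A-2) together with $(\ln(N+1))^{1+\varepsilon}=(\ln N)^{1+\varepsilon}+o(1)$. □

## B Proofs of the Complementary Results

*Proof of Proposition 4.4.* Let $P$ be feasible for $B$, with $|b_a-\mu_a|<1$ on its support $U$. By Lemma A.1, $z^*(B^U)$ and the cost of $P$ at $B^U$ are bounded in terms of $\mathcal S$ and $\mu$ alone. Once all $u_a$ are large enough, any pair whose support is not contained in $U$ therefore costs more than $P$ at $B^U$. Pairs supported within $U$ have the same feasibility, minimality and cost for $B$ and for $B^U$. Taking $P\in\Gamma^*(B)$ gives Assumption 4.1, and taking $B=\mu$ gives (c). □

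*Proof of Corollary 5.1.* By definition, $\Gamma^*(B)\subseteq\Gamma^\circ(B)$, and membership of $P$ in $\Gamma^\circ(B)$ depends only on the coordinates in its support. Members of $\Gamma^\circ(B)$ are feasible for $B$ by Lemma A.1.

The comparisons in (1) with $U=A$ split the finite cost vectors into finitely many convex cells, on each of which $\Gamma^*$ is constant. Projecting the cells onto the support of $P$ shows that $\{B:P\in\Gamma^\circ(B)\}$ is a finite union of convex sets. Its boundary therefore has measure zero. So $\Gamma^\circ$ is constant near almost every $\mu$, which replaces Lemma A.2. The proof in Section A.2 now applies, with the witnessing vector in place of $\mu^{U_\infty}$. □
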